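\documentclass[12pt,a4paper]{article}
\usepackage{latexsym,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\newcommand{\OR}{\mathsf{OR}}
\newcommand{\XOR}{\mathsf{XOR}}
\newcommand{\SUM}{\mathsf{SUM}}
\newcommand{\LL}{\mathsf{L}}

\newenvironment{pnote}{\par\smallskip \small \noindent $\blacktriangleright$}{\hfill$\blacktriangleleft$\par\smallskip}

\begin{document}
\title{On the gap between complexity and spectral weight for Kronecker powers of symmetric matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The known methods of covering Kronecker powers reach the spectral
weight of a base covering only under additional balance conditions.
We find the price of dropping these conditions. If a boolean
$r\times r$ matrix has a covering of spectral weight $r^s$,
$1/2\le s\le 3/2$, then its $N\times N$ powers have depth-2 complexity
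at most $N^{g(s)+o(1)}$ for an explicit function~$g$. For $\SUM$- and
$\OR$-coverings, $g$ cannot be lowered at any point, even for symmetric
matrices. For these two types, the supremum of the gap between the
exponents of complexity and spectral weight is $3-2\sqrt2$ over
nonsingular symmetric matrices, and $3/2-\sqrt2$ over vertex-transitive
graphs. We also show that compositions of finitely many base coverings
never give the optimal $\SUM$-exponent of the Kneser--Sierpinski matrices.
\end{abstract}

\section{Introduction}

We start with the terminology, which is that of~\cite{ser22}. The
general background can be found in~\cite{js13}.

By an $a\times b$ {\it rectangle} we mean a boolean matrix $R$ whose
ones fill the intersection of some $a$ rows and $b$ columns. It has
{\it complexity} $w(R)=a+b$ and {\it spectral weight}
$\sigma(R)=\sqrt{ab}$. A collection $F$ of rectangles adding up to a
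boolean matrix $A$ is its $\SUM$-, $\OR$-, or $\XOR$-{\it covering},
depending on whether the addition is integer, boolean, or modulo~2.
The quantities $w(F)$ and $\sigma(F)$ are the sums over all $R\in F$.
For $\LL\in\{\SUM,\OR,\XOR\}$, their minima over the $\LL$-coverings of
$A$ are denoted by $\LL_2(A)$ and $\sigma_\LL(A)$. The first one is the
complexity of $A$ in depth-2 linear circuits.

Both measures are submultiplicative under the Kronecker product. So,
for a nonzero $r\times r$ matrix $A$, $r\ge2$, and $N=r^n$, there exist
the {\it exponents}
\[ s_\LL(A)=\lim_{n\to\infty}\log_N\sigma_\LL(A^{\otimes n}),\qquad
   e_\LL(A)=\lim_{n\to\infty}\log_N\LL_2(A^{\otimes n}). \]
Clearly, $s_\LL(A)\le e_\LL(A)$. Covering by single rows gives
$s_\LL(A)\le3/2$. If $A$ has $r$ ones in distinct rows and columns, then
$s_\LL(A)\ge1$, because an $a\times b$ rectangle contains at most
$\sqrt{ab}$ of them, and the property passes to the powers. This applies
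to nonsingular matrices and to regular graphs.

Any covering $F$ of $A$ shows that $s_\LL(A)\le\log_r\sigma(F)$.
A series of works has aimed at the stronger conclusion
\begin{equation}\label{goal}
  e_\LL(A)\le\log_r\sigma(F).
\end{equation}
Alman, Guan and Padaki~\cite{agp22} proved~(\ref{goal}) for sufficiently
imbalanced coverings, and for one-sided coverings of symmetric matrices.
Sergeev~\cite{ser22} proved it for symmetric matrices when a suitable
second, compensating covering is available. Alman and Li~\cite{al25}
computed exactly what can be obtained by composing given coverings.
Ye~\cite{ye26} extended their theory and characterized the $\OR$-exponents
of all matrices. He also obtained the best known
bound\footnote{We write $f\preceq h$ for $f=O(h)$, and $f\asymp h$ if
also $h\preceq f$.} $\SUM_2(D_N)\preceq N^{1.1989}$ for the
Kneser--Sierpinski (disjointness) matrices.

Symmetry alone does not imply~(\ref{goal}). The adjacency matrix of the
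path on three vertices has a covering of spectral weight $2\sqrt2<3$,
while its $n$-th power has $3^n$ nonzero rows. But this example rests on
the low rank of the matrix. It leaves open a question which, to our
knowledge, has not been considered: {\it how large can the complexity be
if only the spectral weight is known, and how much does symmetry help?}

The answer is given by the continuous function
\begin{equation}\label{g}
 g(s)=\begin{cases}
   1+\big(\sqrt{2s}-1\big)^2, & 1/2\le s\le s_0,\\[1mm]
   2-\dfrac1{2s-1}, & s_0\le s\le 3/2,
 \end{cases}
 \qquad s_0=\frac{3+\sqrt5}4\approx1.309.
\end{equation}
We prove that $s_\LL(A)\le s$ implies $e_\LL(A)\le g(s)$ for every matrix
and each of the three types of coverings (Theorem~\ref{upper}). For $\SUM$
and $\OR$, this is sharp at every $s$ already on symmetric matrices
(Theorem~\ref{lower}). For instance, the powers of a nonsingular symmetric
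matrix may have spectral weight $N^{1+\varepsilon}$ and require
complexity $N^{1.171}$.

Thus, in the worst case, symmetry under transposition gives nothing.
Automorphisms do help. If they are transitive on rows and on columns, the
second formula in~(\ref{g}) is valid on the whole range $1\le s\le3/2$,
and it is again sharp for $\SUM$ and $\OR$ (Theorem~\ref{trans}). For
Cayley graphs of abelian groups and $\OR$-coverings, there is no gap at
all (Theorem~\ref{swap}).

In the last section, we show that for the matrices $D_N$, the composition
of finitely many base $\SUM$-coverings is never optimal, however large
these coverings are (Theorem~\ref{never}).

We do not improve the numerical bounds for $D_N$. For $\XOR$-coverings,
we prove the upper bounds, but establish the optimality of $g$ only
within the composition method.

\section{The compensation method}

In this section, we show that a compensating covering can always be
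manufactured from the covering $F$ itself. The case $s=1$ will serve as
a running example.

Following~\cite{al25}, for $\alpha\in[0,1]$ define the {\it volume} of an
$a\times b$ rectangle as $v_\alpha(R)=a^\alpha b^{1-\alpha}$, and extend it
to coverings by summation. Then $v_{1/2}=\sigma$ and $v_\alpha\le w$. The
volume is multiplicative, and does not grow when rows or columns are
deleted. Transposition exchanges $\alpha$ and $1-\alpha$. Note that
\begin{equation}\label{narrow}
  v_\alpha(R)\le\rho^{\alpha-1/2}\sigma(R),\qquad
  \text{if } a/b\le\rho \text{ and } \alpha\ge1/2.
\end{equation}
By concavity, the covering of a $q\times q$ matrix with $E$ ones by its
nonzero rows has volume at most
\begin{equation}\label{rows}
  q^\alpha E^{1-\alpha}\le q^{2-\alpha}.
\end{equation}

A {\it composition} turns a covering of $A^{\otimes t}$ into a covering of
$A^{\otimes(t+1)}$. It replaces each rectangle $R$ by $F\otimes R$, where
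the covering $F$ of $A$ may depend on~$R$. Denote
\[ V_\LL(A)=\max_{0\le\alpha\le1}\ \min_F v_\alpha(F), \]
the minimum being taken over all $\LL$-coverings of $A$. The next lemma is
the duality theorem of Alman and Li~\cite{al25}. We include a short proof.

\begin{lemma}\label{dual}
Let $V=V_\LL(A)$. Any $n$ compositions applied to the $1\times1$ rectangle
produce a covering of $A^{\otimes n}$ of complexity at least $V^n$. For a
suitable choice of compositions, the complexity is at most
$V^n\exp(O(\sqrt n))$.
\end{lemma}

\begin{proof}
For the maximizing $\alpha$, each composition multiplies the total volume
by at least~$V$. This gives the lower bound.

For an $a\times b$ rectangle $R$, set $x(R)=\ln(a/b)$, so that
$v_\alpha(R)=\sigma(R)\exp((\alpha-1/2)x(R))$. The function
$\theta(x)=\frac12\sqrt{x^2+n}$ satisfies $\theta(x)\ge|x|/2$,
$|\theta'|<1/2$, and $\theta''\le1/(2\sqrt n)$. Introduce the potential
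\[ \Psi(R)=\sigma(R)\exp\theta(x(R))\ \ge\ \max(a,b)\ \ge\ w(R)/2. \]
To a rectangle $R$, apply a covering $F$ with $v_\alpha(F)\le V$ for
$\alpha=1/2+\theta'(x(R))$. If $A$ has order $r$, then $|x(R')|\le\ln r$
for all $R'\in F$. By Taylor's formula,
\[ \sum_{R'\in F}\Psi(R'\otimes R)\le
   \Psi(R)\,v_\alpha(F)\exp\frac{\ln^2r}{4\sqrt n}. \]
The initial potential is $\exp(\sqrt n/2)$, so after $n$ steps the total
potential is at most $V^n\exp(O(\sqrt n))$.
\end{proof}

Applying the lemma to a power of $A$, we get
\begin{equation}\label{red}
  e_\LL(A)\le\log_qV_\LL(M),\qquad M=A^{\otimes m},\quad q=r^m.
\end{equation}
Consequently, a factor $q^{o(1)}$ in an estimate of $V_\LL(M)$ has no effect
on the exponent.

\begin{theorem}\label{upper}
Let $A$ be a nonzero square boolean matrix, $\LL\in\{\SUM,\OR,\XOR\}$, and
$1/2\le s\le3/2$. If $s_\LL(A)\le s$, then $e_\LL(A)\le g(s)$.
\end{theorem}

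\begin{pnote}
In particular, a covering of spectral weight at most $r$ guarantees
$\LL_2(A^{\otimes n})\le N^{4-2\sqrt2+o(1)}\preceq N^{1.172}$, whatever
the shapes of its rectangles.
\end{pnote}

\begin{proof}
We will show that $V_\LL(M)\le2q^{g(s)}$ for any $q\times q$ matrix $M$
having a covering $F$ with $\sigma(F)\le q^s$. This is enough. Indeed,
apply it to $M=A^{\otimes m}$, with $s$ replaced by
$\max(s,\log_q\sigma_\LL(M))$. The latter number does not exceed $3/2$ and
tends to $s$ as $m\to\infty$, so it remains to use~(\ref{red}) and the
continuity of~$g$.

{\bf I.} Transposing if necessary, assume $\alpha\ge1/2$. Set
$u=2/\alpha-2s$. Keep those rectangles of $F$ which satisfy $a/b\le q^u$.
By~(\ref{narrow}), their total volume is at most $q^{s+(\alpha-1/2)u}$.

Every other rectangle has $\sqrt{ab}=a\sqrt{b/a}<q^{1-u/2}$. Hence the sum
of these rectangles contains at most $\sum ab\le q^{s+1-u/2}$ ones. Cover
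this sum anew by rows. By~(\ref{rows}), the volume spent is at most
$q^{\alpha+(1-\alpha)(s+1-u/2)}$.

For our choice of $u$, both exponents are equal to
\[ h(\alpha)=2s+2-2s\alpha-\frac1\alpha. \]
So $M$ has a covering of volume at most $2q^{h(\alpha)}$. It also has one of
volume at most $q^{2-\alpha}$, again by~(\ref{rows}).

{\bf II.} Let us check that $\min(h(\alpha),2-\alpha)\le g(s)$. The function
$h$ increases up to the point $\alpha=1/\sqrt{2s}$, where it attains its
maximum $2s+2-2\sqrt{2s}=1+(\sqrt{2s}-1)^2$. This settles the case
$s\le s_0$.

If $s\ge s_0$, then $\alpha_0=1/(2s-1)\le1/\sqrt{2s}$, and
$h(\alpha_0)=2-\alpha_0=g(s)$. Use the bound $h(\alpha)$ for
$\alpha\le\alpha_0$, and the bound $2-\alpha$ for $\alpha\ge\alpha_0$.
\end{proof}

\begin{pnote}
For $s=1$, the worst value is $\alpha=1/\sqrt2$. The critical rectangles
have $q$ rows and $q^{3-2\sqrt2}$ columns. It costs the same to keep them as
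to cover their sum by rows.
\end{pnote}

\section{Extremal matrices}

We now build matrices which consist of critical rectangles and contain no
better ones. The lower bound is the classical area argument
(see~\cite{js13}), written in a multiplicative form. Let $|B|$ be the number
of ones in $B$, and let $\lambda_\alpha(B)$ be the maximum of
$a^{1-\alpha}b^\alpha$ over its all-1s $a\times b$ submatrices.

\begin{lemma}\label{area}
$\lambda_\alpha(B^{\otimes n})\le\lambda_\alpha^n(B)$, and
$\OR_2(B^{\otimes n})\ge\big(|B|/\lambda_\alpha(B)\big)^n$.
\end{lemma}

\begin{proof}
An all-1s submatrix of $B^{\otimes n}$ lies in the Kronecker product of its
$n$ projections, and these are all-1s submatrices of $B$. This proves the
first inequality. Therefore, any rectangle of an $\OR$-covering satisfies
$a+b\ge a^\alpha b^{1-\alpha}\ge ab/\lambda_\alpha^n(B)$. The areas $ab$ sum
to at least $|B|^n$.
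\end{proof}

Any $\SUM$-covering is an $\OR$-covering, so $s_\OR\le s_\SUM$ and
$e_\OR\le e_\SUM$. Thus the following theorem applies to both types.

\begin{theorem}\label{lower}
For any $s\in[1/2,3/2]$ and $\varepsilon>0$, there is a symmetric boolean
matrix $A$ with
\[ s_\SUM(A)\le s+\varepsilon,\qquad e_\OR(A)\ge g(s)-\varepsilon. \]
If $s\ge1$, one may also require $\det A=\pm1$.
\end{theorem}

\begin{proof}
{\bf I.} Fix $k,y\ge0$ with $k+y\le1$, and set $\alpha=1/(1+k)$. Let $q$ be a
large power of~2. Choose powers of two $m\asymp q^k$ and $c\asymp q^y$ such
that $m\le q^k$ and $mc\le q$. If $k+y=1$, take $mc=q$.

Let $t=2\log_2q+1$. There is a boolean $q\times m$ matrix $C$ without
constant $t\times t$ submatrices, since a random matrix contains one with
probability at most $2q^{2t}2^{-t^2}=2^{1-t}<1$. Form the matrix
\[ C'=\begin{bmatrix} C & \overline C\\ \overline C & C\end{bmatrix}, \]
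where $\overline C$ is the complement of $C$. It has $m$ ones in each row and
$q$ ones in each column. It has no all-1s $2t\times2t$ submatrix. Let $B$ be
obtained by repeating every column of $C'$ exactly $c$ times.

The $2q\times2mc$ matrix $B$ splits into $2m$ rectangles of size
$q\times c$. They form a $\SUM$-covering $F$ with
\begin{equation}\label{sB}
  \sigma(F)=2m\sqrt{qc}\asymp q^{\,k+(1+y)/2}.
\end{equation}

{\bf II.} Consider an all-1s $a\times b$ submatrix of $B$. Either $a<2t$ and
$b\le mc$, or $a\le q$ and $b<2tc$. Since $m^\alpha\le q^{1-\alpha}$, in both
cases $a^{1-\alpha}b^\alpha\le2t\,q^{1-\alpha}c^\alpha$. As $|B|=2qmc$, we
obtain
\begin{equation}\label{eB}
  \frac{|B|}{\lambda_\alpha(B)}\ge\frac{q^\alpha mc^{1-\alpha}}t
  \asymp\frac{q^{\ell}}{\log q},\qquad \ell=k+\frac{1+ky}{1+k}.
\end{equation}

{\bf III.} For $s\le s_0$, choose $k=\sqrt{2s}-1$ and $y=k^2$. The condition
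$k+y\le1$ is then equivalent to $s\le s_0$, and $\ell=1+k^2$. For $s\ge s_0$,
choose
\begin{equation}\label{second}
  k=2s-2,\qquad y=1-k,\qquad\text{so that}\quad \ell=2-\frac1{2s-1}.
\end{equation}
In both cases, $\ell=g(s)$, and the exponent in~(\ref{sB}) equals $s$.

The symmetric matrix $A=\begin{bmatrix}0&B\\B^T&0\end{bmatrix}$ has order
$r\asymp q$, and $\sigma_\SUM(A)\le2\sigma(F)$. Its $n$-th power contains
$B^{\otimes n}$ as a submatrix. By~(\ref{sB}), (\ref{eB}), and
Lemma~\ref{area}, it has the required exponents when $q$ is large enough.

For $s\ge1$, use $\begin{bmatrix}I&B\\0&I\end{bmatrix}$ in place of $B$ in the
definition of $A$, where $I$ denotes identity matrices. This adds only $O(q)$
to the order and to the spectral weight, and makes $\det A=\pm1$.
\end{proof}

The difference $g(s)-s$ decreases on $[1,3/2]$. Hence we have

\begin{corol}
For $\LL\in\{\SUM,\OR\}$, the supremum of $e_\LL(A)-s_\LL(A)$ over
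nonsingular symmetric boolean matrices is $3-2\sqrt2\approx0.172$.
\end{corol}

\begin{pnote}
For $\XOR$-coverings, the same construction shows that compositions with
coverings of $A$ cannot beat $g$. There are at most $(4q)^{w+1}$ coverings of
complexity at most $w$ on a $q\times m$ grid, so we may choose $C$ with
$\XOR_2(C)\succeq qm/\log q$. Take any $\XOR$-covering $G$ of $A$. Restrict it
to the block of $B$ obtained from $C$, and keep one random copy of each column.
By concavity, some outcome is a covering of $C$ of volume at most
$c^{\alpha-1}v_\alpha(G)$. Every rectangle $R$ on the $q\times m$ grid
satisfies $w(R)\le2q^{1-\alpha}v_\alpha(R)$. It follows that
$V_\XOR(A)\succeq q^{g(s)}/\log q$, and Lemma~\ref{dual} applies. This does not
exclude better coverings of higher powers of~$A$.
\end{pnote}

\section{Matrices with many automorphisms}

An {\it automorphism} of a matrix is a pair of permutations, of rows and of
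columns, which preserves it. Call a matrix {\it transitive} if its
automorphisms act transitively on rows and on columns. This property is
inherited by Kronecker powers.

For $s<s_0$, the critical rectangles of the previous section occupy a small
part of the columns. In a transitive matrix, such a part can be avoided. We
use for this the hole-fixing idea of~\cite{al25}.

\begin{theorem}\label{trans}
Let $1\le s\le3/2$.

$(i)$ If $A$ is a nonzero square transitive matrix,
$\LL\in\{\SUM,\OR,\XOR\}$, and $s_\LL(A)\le s$, then
\[ e_\LL(A)\le2-\frac1{2s-1}. \]

$(ii)$ For any $\varepsilon>0$, there is a vertex-transitive graph whose
adjacency matrix $A$ satisfies $s_\SUM(A)\le s+\varepsilon$ and
$e_\OR(A)\ge2-\frac1{2s-1}-\varepsilon$.
\end{theorem}

\begin{proof}
{\bf I.} Let $\alpha_0=1/(2s-1)$. As in Theorem~\ref{upper}, it suffices to
prove $V_\LL(M)\preceq q^{2-\alpha_0}\log q$ for a transitive $q\times q$
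matrix $M$ having a covering $F$ with $\sigma(F)\le q^s$. Again assume
$\alpha\ge1/2$. The case $\alpha\ge\alpha_0$ follows from~(\ref{rows}), so let
$\alpha\le\alpha_0$.

A rectangle with $a/b>4q^{2s-2}$ has $b<\sigma(R)/(2q^{s-1})$ columns. All
such rectangles of $F$ together miss a set $Y$ of at least $q/2$ columns. The
submatrix on $Y$ is covered by the restrictions of the remaining rectangles.
By~(\ref{narrow}), their total volume is at most
\[ q^s\big(4q^{2s-2}\big)^{\alpha-1/2}\le2q^{1+2\alpha(s-1)}\le2q^{2-\alpha_0}. \]

The image of $Y$ under a random automorphism misses a given column with
probability at most $1/2$. Hence some $\lfloor\log_2q\rfloor+1$ images contain
all the columns. Assign each column to one image containing it, and restrict
the corresponding copy of the covering to the columns assigned. The union of
these restrictions is an $\LL$-covering of $M$, which proves~$(i)$.

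{\bf II.} Take the matrix $B$ and its covering $F$ from Theorem~\ref{lower},
with the parameters~(\ref{second}). These are admissible for all
$s\in[1,3/2]$. Now $B$ is a $2q\times2q$ matrix with $q$ ones in every row and
every column. Label its rows and columns by the same alphabet of $2q$ letters.

Let $p$ be a multiple of $|B|=2q^2$, and let $T$ be the set of words of length
$p$ in which all letters occur equally often. Denote by $B_p$ the submatrix of
$B^{\otimes p}$ on $T\times T$. For fixed $q$ and $p\to\infty$, we have
\[ |T|=(2q)^{p-o(p)},\qquad |B_p|\ge|B|^{p-o(p)}. \]
To see the second relation, consider the sequences of $p$ ones of $B$ in which
all ones occur equally often. By the regularity of $B$, each of them is anentry of $B_p$. Also, $\sigma_\SUM(B_p)\le\sigma^p(F)$, and
$\lambda_\alpha(B_p)\le\lambda_\alpha^p(B)$. Set
\[ A=\begin{bmatrix}0&B_p&B_p^T\\B_p^T&0&B_p\\B_p&B_p^T&0\end{bmatrix}. \]
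This is the adjacency matrix of a graph on $3|T|$ vertices. Permutations of the
$p$ positions, together with cyclic shifts of the three blocks, act on it
transitively. We have $\sigma_\SUM(A)\le6\sigma^p(F)$, and $A$ contains $B_p$.
By Lemma~\ref{area}, as $p\to\infty$,
\[ s_\SUM(A)\le\log_{2q}\sigma(F)+o(1),\qquad
   e_\OR(A)\ge\log_{2q}\frac{|B|}{\lambda_\alpha(B)}-o(1). \]
Now~$(ii)$ follows from~(\ref{sB}) and~(\ref{eB}), if we take first $q$ and
then $p$ large enough.
\end{proof}

The difference $2-\frac1{2s-1}-s$ is maximal when $2s-1=\sqrt2$. So
transitivity halves the worst gap.

\begin{corol}
For $\LL\in\{\SUM,\OR\}$, the supremum of $e_\LL(A)-s_\LL(A)$ over
vertex-transitive graphs with at least one edge is $3/2-\sqrt2\approx0.086$.
\end{corol}

\begin{pnote}
In our example $s=1$, the gap disappears. The powers of a transitive matrix
have almost linear complexity if and only if they have almost linear spectral
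weight.
\end{pnote}

The edges of the graph just constructed carry a hidden orientation, from one
block to the next. For $\OR$-coverings, some such orientation is necessary for
a gap.

\begin{theorem}\label{swap}
Let $A$ be a nonzero symmetric matrix in which every 1-entry $(x,y)$ can be
moved to $(y,x)$ by an automorphism. Then $e_\OR(A)=s_\OR(A)$.
\end{theorem}

\begin{proof}
The assumption passes to the $q\times q$ matrix $M=A^{\otimes m}$. Take its
$\OR$-covering of minimal spectral weight, and transpose every rectangle with
$a>b$. The resulting collection $G$ lies inside $M$ and has the same weight.
For any 1-entry $(x,y)$, it covers $(x,y)$ or $(y,x)$. These two entries belong
to the same orbit, so $G$ covers at least half of every orbit of ones.

Hence some $\lfloor2\log_2q\rfloor+1$ images of $G$ under automorphisms form an
$\OR$-covering of $M$. All its rectangles have $a\le b$. Use this covering for
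$\alpha\ge1/2$, and the transposed one for $\alpha\le1/2$. By~(\ref{narrow}),
$V_\OR(M)\le(2\log_2q+1)\,\sigma_\OR(M)$, and~(\ref{red}) completes the proof.
\end{proof}

The theorem applies to every undirected Cayley graph of an abelian group, via
the automorphism $z\mapsto x+y-z$. We do not know whether it holds for $\SUM$-
or $\XOR$-coverings.

\section{Base coverings of the Kneser--Sierpinski matrices}

For $r=2^t$, the rows and columns of the matrix $D_r=D_2^{\otimes t}$ are
indexed by the subsets of $[t]$, and ones mark the disjoint pairs. The bounds
on $\SUM_2(D_N)$ in~\cite{js13,agp22,ser22,al25} were obtained by composition
from base coverings with $t=1,3,15,18$, respectively. The bound of~\cite{ye26}
is better than all of them, but the true exponent remains unknown.

One may ask whether some sufficiently large base gives the exact answer. We
show that it does not. The statement resembles the theorem of Coppersmith and
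Winograd~\cite{cw82} that no single bilinear algorithm attains the exponent of
matrix multiplication.

\begin{theorem}\label{never}
For every $r=2^t\ge2$,
\[ s_\SUM(D_2)<\log_r\sigma_\SUM(D_r),\qquad
   e_\SUM(D_2)<\log_rV_\SUM(D_r). \]
\end{theorem}

By Lemma~\ref{dual}, compositions with coverings of $D_r$ are therefore
polynomially worse than optimal. The same holds for any finite set of base
coverings of different orders, since their Kronecker powers are coverings of
one common $D_r$.

\begin{proof}
Fix $0<\alpha<1$ and a $\SUM$-covering $F$ of $D_r$. First, we find two nested
rectangles in $F$. Then, we cover the powers of their sum more cheaply. Here we
use one step of the superset covering, which goes back to Fredman and
Volper~\cite{fv82} and was applied to $D_N$ in~\cite{ye26}. Finally, we return
to the whole matrix.

{\bf I.} The row $[t]$ has its only 1 in the column $\emptyset$. So the
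rectangle covering this entry lies within the column $\emptyset$. Similarly,
the rectangle covering $(\emptyset,[t])$ lies within the row $\emptyset$. These
two rectangles are distinct, hence disjoint, and one of them misses the entry
$(\emptyset,\emptyset)$. Transposing and replacing $\alpha$ by $1-\alpha$ if
necessary, assume it is the first one. Denote it by $R_1$, and let its size be
$a_1\times1$.

Let $R_0\in F$ be the $a_0\times b$ rectangle covering $(\emptyset,\emptyset)$.
It contains the column of $R_1$, so they have no common rows. Besides
$\{R_0,R_1\}$, the matrix $U=R_0+R_1$ has a second covering $G$. It consists of
the full column of size $(a_0+a_1)\times1$, and of the remaining
$a_0\times(b-1)$ rectangle, which is absent if $b=1$.

Denote $\xi=a_0^\alpha$, $\eta=b^{1-\alpha}$, and $\eta'=(b-1)^{1-\alpha}$. For
$0<\tau<\xi$, set $z=\tau^{1/\alpha}$, and
\[ \varphi=(a_1+z)^\alpha+\tau\eta',\qquad W=(\xi-\tau)\eta+\varphi. \]
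As $\tau\to0$, we have
$W=\xi\eta+a_1^\alpha-\tau(\eta-\eta')+O(\tau^{1/\alpha})$. Thus we can fix
$\tau$ such that
\begin{equation}\label{gain}
  W<v_\alpha(R_0)+v_\alpha(R_1).
\end{equation}

\begin{pnote}
For the covering of $D_2$ by its rows, $\alpha=1/2$, and $\tau=1/2$, we get
$W<2.33$, against $\sigma(F)=1+\sqrt2$.
\end{pnote}

{\bf II.} Let us construct a $\SUM$-covering of $U^{\otimes n}$ of volume at
most $(n+1)^3W^n$. The {\it support} of a nonzero row of $U^{\otimes n}$ is the
set of positions in $[n]$ at which it uses a row of $R_1$. We treat the rows
with supports of each size $k$ separately. Choose $j$ corresponding to the
largest term of the binomial expansion of $(\tau+(\xi-\tau))^{n-k}$. Then
\begin{equation}\label{mode}
  C_{n-k}^{j}\,\tau^j(\xi-\tau)^{n-k-j}\ge\frac{\xi^{n-k}}{n+1}.
\end{equation}

A random $(k+j)$-subset of $[n]$ contains a given $k$-subset with probability
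$\pi=C_{n-k}^j/C_n^{k+j}$. Since $2^n(1-\pi)^{n/\pi}<1$, there is a family
$\cal S$ of at most $(n+1)/\pi$ such subsets, in which every $k$-subset has a
superset. Assign each row to one set $S\in\cal S$ containing its support.

Cover the rows assigned to $S$ by taking $R_0$ at the positions outside $S$,
taking $G$ at the positions in $S$, and deleting all other rows. A rectangle of
this covering is specified by the set $Q\subset S$ of positions where the full
column is used. It has $b^{n-k-j}(b-1)^{k+j-|Q|}$ columns. The number of its
rows is at most
\[ a_0^{n-k}\,C_{|Q|}^{k}\,a_1^k\ \le\ a_0^{n-k}(a_1+z)^{|Q|}z^{k-|Q|}. \]
So its volume does not exceed
\[ \xi^{n-k}\tau^{-j}\eta^{n-k-j}\cdot(a_1+z)^{\alpha|Q|}(\tau\eta')^{k+j-|Q|}. \]
The sum of these quantities over all $Q\subset S$ is
$\xi^{n-k}\tau^{-j}\eta^{n-k-j}\varphi^{k+j}$. Multiplying by $|{\cal S}|$ and
applying~(\ref{mode}), we bound the volume spent on the given $k$ by
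\[ (n+1)^2\,C_n^{k+j}\big((\xi-\tau)\eta\big)^{n-k-j}\varphi^{k+j}\le(n+1)^2W^n. \]
There are $n+1$ values of $k$, and the claim follows.

{\bf III.} Expand $D_r^{\otimes n}=(U+(D_r-U))^{\otimes n}$ into $2^n$ terms.
In each term, cover the factors $U$ jointly as in part~II, and every other
factor by $F\setminus\{R_0,R_1\}$. The total volume is at most
\[ (n+1)^3\big(W+v_\alpha(F)-v_\alpha(R_0)-v_\alpha(R_1)\big)^n. \]
By~(\ref{gain}), the base of this power is less than $v_\alpha(F)$. The choice
$\alpha=1/2$ proves the first inequality of the theorem.

Let $V=V_\SUM(D_r)$. For every $\alpha\in(0,1)$, we have found a covering of
some power $D_r^{\otimes n}$ of volume less than $V^n$. This is also true for
$\alpha\in\{0,1\}$. Indeed, the columns or the rows of $D_r$ have total volume
$r$, whereas $V\ge\sigma_\SUM(D_r)>r$ by the first inequality and
$s_\SUM(D_2)\ge1$.

Each of these strict bounds persists in a neighbourhood of its $\alpha$. By
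compactness, finitely many coverings serve the whole segment $[0,1]$. Raise
them to Kronecker powers so that all of them cover the same matrix
$D_r^{\otimes p}$. Then $V_\SUM(D_r^{\otimes p})<V^p$, and~(\ref{red}) gives
the second inequality.
\end{proof}

We do not know whether $e_\SUM(D_2)=s_\SUM(D_2)$. It also remains open whether
Theorem~\ref{upper} is sharp for $\XOR$-coverings. At $s=3/2$, this would
require lower bounds $N^{3/2-\varepsilon}$ for circuits with cancellation. The
exponent reached for Kronecker powers in~\cite{tom26} is $(1+\sqrt2)/2$.

\begin{thebibliography}{9}

\bibitem{agp22}
Alman~J., Guan~Y., Padaki~A. Smaller low-depth circuits for Kronecker powers.
Proc. SODA 2023. arXiv:2211.05217.

\bibitem{al25}
Alman~J., Li~B. Kronecker powers, orthogonal vectors, and the asymptotic
spectrum. Proc. FOCS 2025. arXiv:2509.14489.

\bibitem{cw82}
Coppersmith~D., Winograd~S. On the asymptotic complexity of matrix
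multiplication. SIAM J. Comput. 1982. {\bf 11}(3), 472--492.

\bibitem{fv82}
Fredman~M.\,L., Volper~D.\,J. The complexity of partial match retrieval in a
dynamic setting. J. Algorithms. 1982. {\bf 3}(1), 68--78.

\bibitem{js13}
Jukna~S., Sergeev~I. Complexity of linear boolean operators. Foundations and
Trends in Theoretical Computer Science. 2013. {\bf 9}(1), 1--123.

\bibitem{ser22}
Sergeev~I.\,S. Notes on the complexity of coverings for Kronecker powers of
symmetric matrices. 2022. arXiv:2212.01776.

\bibitem{tom26}
Tomar~T.\,S. Lower bounds for inner product and Kronecker powers: composite
moduli, threshold gates, and linear circuits of every depth. 2026.
arXiv:2612.00720.

\bibitem{ye26}
Ye~L. New perspectives on depth-2 linear circuits. 2026. arXiv:2612.05835.

\end{thebibliography}

\end{document}
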